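# Maximum Parsimony via Cross-Validated Feature Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

When covariates are the leaves of a tree and may be summed over subtrees, one regression function can be written in terms of many different sets of aggregated features. Manage, Wang and Wells (2026) steer a Nadaraya–Watson estimator toward one such set with a penalty built from pilot derivative estimates. We ask which set their leave-one-out criterion selects without the penalty, and show that it selects a smallest one. If the design has finite Fisher information, the diverging inverse bandwidths identify a maximum parsimony reconstruction of the partial derivatives on the tree. For every nonconstant regression function with bounded continuous second derivatives, the average squared error has exact order $n^{-4/(4+s)}$, where $s$ is the parsimony score. No independence, incoherence or uniqueness condition is needed. We also show that the criterion can have exponentially many local minima, and that an $L_1$ penalty of size $n^{-d}$ preserves parsimony for $d>6/(s+5)$ but can destroy it below this threshold. A design density with jumps can inflate the selected dimension by a factor of at most $4/3$, and this constant is sharp.

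## 1 Introduction

Aggregating covariates along a tree produces a redundant collection of features. Suppose that a metabolite depends on the total abundance of a bacterial family with one species left out. The dependence can be described by listing the clades that make up the rest of the family. It can also be described with two features: the family total and the omitted species. The descriptions are equivalent, but a kernel smoother pays the curse of dimensionality for every feature that it uses.

The KR-TEXAS estimator of Manage, Wang and Wells (2026) gives each node an inverse bandwidth and minimizes leave-one-out error plus an adaptively weighted $L_1$ penalty. It is designed to recover a target set $\mathcal I^\star$ of disjoint clades, which is the first description above. Its authors note that smaller sets may exist, and that the smallest need not be unique. We ask which of the equivalent descriptions the leave-one-out criterion itself prefers.

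### 1.1 Contribution

We show that the unpenalized criterion solves the $L_0$ problem. With probability tending to one, its minimizer identifies a smallest set of aggregated features on which the regression function depends. The size $s$ of this set is a parsimony score in the sense of phylogenetics. The resulting error is polynomially smaller than that of every fit supported on $\mathcal I^\star$ whenever $s<|\mathcal I^\star|$. If $\mathcal I^\star$ is wanted for interpretation, a second unpenalized fit recovers it.

The main tool is a lower bound on the error that holds for each regression function, simultaneously over all inverse bandwidths. It bounds the bias through a bottleneck value over the equivalent descriptions, and the variance through a determinant. The same bound produces a local minimum for every minimal model. It also controls how far an $L_1$ penalty or a boundary can move the solution away from parsimony, and we give examples showing that both of these limits are sharp.

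### 1.2 Previous work

Yan and Bien (2021) introduced a node-wise parameterization for aggregation in linear regression. The link between sparse node-wise representations and the parsimony problem of Fitch (1971) and Hartigan (1973) is known. Bastide, Mariadassou and Robin (2017) develop it for shifts in trait evolution, where parsimony is imposed on the model. Here it arises from minimizing prediction error.

The classical theory of leave-one-out selection goes back to Härdle and Marron (1985) and Li (1987). Hall, Li and Racine (2007) show that cross-validation smooths out irrelevant coordinates that are independent of the response and the relevant coordinates. Ruan, Liu and Jordan (2025) identify the relevant coordinates with a population kernel ridge objective, also under an independence condition. Such conditions fail for aggregated features, since a parent is the sum of its children. White, Stefanski and Wu (2017) select coordinates by constraining the bandwidths. In these works the set to be found is unique.

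Conn and Li (2019) cross-validate over positive semidefinite matrices. For Lipschitz functions of $k$ indices they obtain the upper bound $n^{-2/(2+k)}$, up to a logarithm. Their result does not describe the selected matrix. An unrestricted matrix can use fewer than $s$ directions, but it does not produce an aggregation set. Li and Ruan (2025) exhibit multiple minima in kernel learning that come from signals at different scales. The minima found here come from equivalent representations of one signal.

The closest result is Theorem 1 of Manage, Wang and Wells (2026). It requires pilot estimates, and assumes that every set whose span does not contain that of $\mathcal I^\star$ predicts strictly worse than $\mathcal I^\star$. That assumption fails whenever $s<|\mathcal I^\star|$, and we do not use it.

Section 2 gives the model and estimator, Section 3 the theory, and Section 4 the examples. All proofs are in the Appendix.

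## 2 Methodology

### 2.1 Model

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d., with $X_i$ in an open convex set $\mathcal X\subset\mathbb R^p$ and
$$Y_i=m(X_i)+\varepsilon_i .$$
The coordinates of $X_i$ are the leaves of a fixed rooted tree with node set $V$, where $|V|=T$. Every internal node has at least two children. Let $a_v\in\{0,1\}^p$ indicate the leaves at or below $v$, so that $a_v^\top X_i$ is the aggregated feature at $v$.

For $J\subseteq V$, let $A_J$ be the matrix with rows $a_v^\top$, $v\in J$, and let $F(J)$ be the span of these vectors. The rank, independence and bases of $J$ refer to the same vectors.

We call $J$ *sufficient* if $m(x)$ is a function of $A_Jx$, or equivalently if $\nabla m(x)\in F(J)$ for all $x\in\mathcal X$. Put
$$s=\min\{|J|:J\text{ is sufficient}\}.$$
A sufficient set of size $s$ is called *parsimonious*.

A node is *homogeneous* if $\partial_jm$ is the same function for all of its leaves $j$. Let $\mathcal C$ be the set of homogeneous nodes with no homogeneous strict ancestor. Their leaf sets partition $\{1,\dots,p\}$. The target set $\mathcal I^\star$ consists of the nodes of $\mathcal C$ whose common derivative is not identically zero. It is sufficient, so $s\le|\mathcal I^\star|$.

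**Lemma 1.**

(a) *Label each leaf $j$ by the function $\partial_jm$, and give the root an artificial parent labeled $0$. Then $s$ is the parsimony score of this labeling: the minimum, over all labelings of the internal nodes, of the number of edges whose ends have different labels.*

(b) *If $J$ is parsimonious, a node is homogeneous if and only if it has no strict descendant in $J$.*

### 2.2 Estimator

For $\gamma\in[0,\infty)^T$ define
$$G_\gamma=\sum_v\gamma_va_va_v^\top,\qquad K_\gamma(x,x')=\exp\{-(x-x')^\top G_\gamma(x-x')\}.$$
The leave-one-out predictions, their loss and their average squared error are
$$\hat m_{-i}=\frac{\sum_{j\ne i}K_\gamma(X_i,X_j)Y_j}{\sum_{j\ne i}K_\gamma(X_i,X_j)},\qquad L_n(\gamma)=\frac1n\sum_i(Y_i-\hat m_{-i})^2,\qquad R_n(\gamma)=\frac1n\sum_i\{m(X_i)-\hat m_{-i}\}^2 .$$
Here $L_n$ is the loss used by KR-TEXAS. Observations near the boundary are not trimmed, and $\gamma$ is not bounded. We study the following procedure.

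1. Let $\hat\gamma$ minimize $L_n$ over $[0,\infty)^T$.
2. List the nodes with $\hat\gamma_v\ge\log n$ in decreasing order of $\hat\gamma_v$. Discard each node whose vector is in the span of the earlier ones. Call the remaining set $\hat{\mathcal I}$.
3. To estimate $\mathcal I^\star$, let $\hat{\mathcal C}$ consist of the topmost nodes among those with no strict descendant in $\hat{\mathcal I}$. Minimize $L_n$ over vectors supported on $\hat{\mathcal C}$. Let $\hat{\mathcal I}^\star$ be the set of coordinates of this minimizer that are at least $\log n$.

The proofs show that the minimizers exist with probability tending to one. Any threshold that tends to infinity and is $o(n^{2/(4+p)})$ can replace $\log n$.

## 3 Theoretical guarantees

The tree and the distribution are fixed as $n\to\infty$, and constants $c,C>0$ may depend on them. "With high probability" means with probability tending to one. We write $U_n\asymp_Pu_n$ if both $U_n/u_n$ and $u_n/U_n$ are $O_P(1)$.

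**Assumption 1.** The set $\mathcal X$ is bounded. The covariates have a bounded density $f$ that vanishes off $\mathcal X$ and is bounded away from zero on compact subsets of $\mathcal X$. The errors are independent of the covariates, centered and sub-Gaussian, with variance $\sigma^2>0$.

**Assumption 2.** The function $m$ is nonconstant and has bounded continuous second derivatives on $\mathcal X$.

**Assumption 3.** The design has finite Fisher information, that is, $\sqrt f\in H^1(\mathbb R^p)$.

Assumption 3 makes the density decay at the boundary. Theorems 4 and 5 describe what happens without it.

Rank the nodes by $\gamma_v$, and go down the ranking until the nodes seen so far are sufficient. This defines the *bottleneck*, the *leading set* and its dimension:
$$\tau(\gamma)=\max_{J\text{ sufficient}}\ \min_{v\in J}\gamma_v,\qquad \Lambda(\gamma)=\{v:\gamma_v\ge\tau(\gamma)\},\qquad k(\gamma)=\operatorname{rank}\Lambda(\gamma).$$
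A basis of $\Lambda(\gamma)$ is sufficient, so $k(\gamma)\ge s$. Also put $\Delta(\gamma)=\det(I+G_\gamma)^{1/2}$. Expansion in principal minors gives $\Delta^2=\sum_{J\subseteq V}\det(A_JA_J^\top)\prod_{v\in J}\gamma_v$. Hence
$$\Delta(\gamma)^2\ge c\prod_{v\in J}(1+\gamma_v)\qquad\text{for every independent }J.\tag{3.1}$$
Finally, let $L_n^0=L_n-n^{-1}\sum_i\varepsilon_i^2$.

**Lemma 2.** *Under Assumptions 1 and 2, with high probability, every $\gamma\in[0,\infty)^T$ satisfies $R_n(\gamma)/2\le L_n^0(\gamma)\le2R_n(\gamma)$ and*
$$R_n(\gamma)\ \ge\ c\min\left\{\frac1{(1+\tau(\gamma))^2}+\frac{\Delta(\gamma)}n,\ \frac1{\log^2n}\right\}\ \ge\ c'\,n^{-4/(4+k(\gamma))}.\tag{3.2}$$

A small bias therefore requires a whole sufficient set of large coordinates, and redundant features cannot be tuned to cancel it. Each further large direction multiplies the variance. This is what makes the criterion count dimensions.

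**Theorem 1.** *Suppose Assumptions 1–3 hold.*

(a) *With high probability, $\hat{\mathcal I}$ is parsimonious.*

(b) *For $v\in\hat{\mathcal I}$ we have $\hat\gamma_v\asymp_Pn^{2/(4+s)}$. For $a_v\notin F(\hat{\mathcal I})$ we have $\hat\gamma_v=O_P(1)$.*

(c) *Both $R_n(\hat\gamma)$ and $\inf_\gamma R_n(\gamma)$ are $\asymp_Pn^{-4/(4+s)}$.*

The target set can be recovered too, although fitting on it has a cost.

**Corollary 1.** *Under Assumptions 1–3, $P(\hat{\mathcal I}^\star=\mathcal I^\star)\to1$. With high probability, every $\gamma$ supported on $\mathcal I^\star$ has $R_n(\gamma)\ge c\,n^{-4/(4+|\mathcal I^\star|)}$.*

Theorem 1 concerns the global minimum, and this restriction is necessary. Call a subspace a *minimal model* if it is minimal under inclusion among the spans of sufficient sets.

**Theorem 2.** *Suppose Assumptions 1–3 hold, and let $F$ be a minimal model of dimension $k$. With high probability, $L_n$ has a local minimizer $\hat\gamma^F$ whose leading set spans $F$. Its leading coordinates are $\asymp_Pn^{2/(4+k)}$, its coordinates with $a_v\notin F$ are $O_P(1)$, and $R_n(\hat\gamma^F)\asymp_Pn^{-4/(4+k)}$.*

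We next restore the penalty. For $d>0$ and fixed weights $w_v>0$, let
$$\hat\gamma^{(d)}\in\arg\min_{\gamma\ge0}\Big\{L_n(\gamma)+n^{-d}\sum_vw_v\gamma_v\Big\}.$$

**Theorem 3.** *Suppose Assumptions 1–3 hold.*

(a) *With high probability, $k(\hat\gamma^{(d)})\le\max\{s,\,6/d-4\}$. In particular, $k(\hat\gamma^{(d)})=s$ if $d>6/(s+5)$, whatever the weights.*

(b) *Let $J$ be a sufficient set with no sufficient proper subset, and suppose $|J|<6/d-4$. There are fixed weights for which $\Lambda(\hat\gamma^{(d)})=J$ with high probability.*

A stronger penalty thus permits a larger leading set. It keeps all inverse bandwidths small, and extra directions then cost little variance.

To treat other designs, say that a density $q$ has *exponent* $\kappa\in[0,2]$ if
$$\int\big\{\sqrt{q(z+y)}-\sqrt{q(z)}\big\}^2dz\le C|y|^\kappa\qquad\text{for all }y.$$
Every density has exponent $0$, and finite Fisher information gives exponent $2$. A density of bounded variation, such as the uniform density on a convex body, has exponent $1$ because $(\sqrt a-\sqrt b)^2\le|a-b|$. If $J$ is independent, $A_JX_i$ inherits the exponent of $X_i$, since a measurable map cannot increase Hellinger distance.

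**Theorem 4.** *Suppose Assumptions 1 and 2 hold, and that the density of $A_JX_i$ has exponent $\kappa$ for some parsimonious $J$. With high probability,*
$$s\le k(\hat\gamma)\le\frac{4s}{2+\kappa}.$$
*If $\kappa=2$, all conclusions of Theorem 1 hold.*

The selected dimension is therefore at most $2s$ under Assumptions 1 and 2 alone. It is at most $4s/3$ if $f$ has bounded variation.

The proofs of Lemma 2 and Theorems 1–4 apply to any finite family of nonzero vectors $a_v$ for which $V$ is sufficient. In particular, they cover compositional covariates: eliminate one coordinate and drop the constant feature at the root. Dirichlet designs with all parameters above $2$ then satisfy Assumptions 1 and 3.

## 4 Examples

### 4.1 The gain over the target set

Let $m(x)=g(x_2+\dots+x_p)$. The root and leaf $1$ are sufficient, whereas $\mathcal I^\star$ consists of the siblings of leaf $1$ and of its ancestors. On a complete binary tree with $128$ leaves, $s=2$ and $|\mathcal I^\star|=7$. Under Assumptions 1–3, the unpenalized fit has error of order $n^{-2/3}$, while every fit supported on $\mathcal I^\star$ has error at least $cn^{-4/11}$. On a star with $p\ge3$ leaves, the two orders are $n^{-2/3}$ and $n^{-4/(p+3)}$.

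### 4.2 Exponentially many local minima

Let the root have $l\ge2$ children, each with four leaves, and let
$$m(x)=\sum_{u=1}^l u\,(x_{u1}+x_{u2}+x_{u3}).$$
For each child, choose either its first three leaves, or the child together with its fourth leaf. This gives $2^l$ sufficient sets with distinct spans.

Each span is a minimal model. If the first choice is made at least once, the span contains the vector of no other node, and every chosen node is needed. Otherwise it also contains the vector of the root. A sufficient set in that span needs all the fourth leaves. Since $0,1,\dots,l$ are distinct, it also needs all but one of the root and its children, so it spans the same space.

By Theorem 2, $L_n$ has at least $2^{p/4}$ local minimizers with high probability. Their errors range in order from $n^{-4/(4+p/2)}$ to $n^{-4/(4+3p/4)}$.

### 4.3 Sharpness of Theorems 3 and 4

Let the children of the root be $r$ *null leaves*, with covariates $N_1,\dots,N_r$, together with the roots of some *signal subtrees*. Let $m$ be the sum of all covariates in the signal subtrees. The root and the null leaves form a sufficient set. So do the roots of the signal subtrees.

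**Theorem 5.** *Let the errors be as in Assumption 1.*

(a) *Take $r=1$ and three signal subtrees, each a single leaf, so that $s=2$. Let the signal covariates and $N_1/\delta$ be i.i.d. $\mathrm{Beta}(3,3)$, and let all $w_v=1$. If $\delta>0$ is small enough, then with high probability*
$$k(\hat\gamma^{(d)})=2\ \text{ when }d>6/7,\qquad k(\hat\gamma^{(d)})\ge3\ \text{ when }0<d<6/7 .$$

(b) *For $l\ge1$, take $r=3l+1$ and $4l+2$ signal subtrees, each a node with three leaves, so that $s=3l+2$. Let $X_i$ be uniform on $(0,1)^p$. With high probability,*
$$k(\hat\gamma)=4l+2=\lfloor4s/3\rfloor .$$

Part (a) attains the threshold $6/(s+5)$ with the ordinary unweighted penalty. Part (b) shows that Assumption 3 cannot be dropped from Theorem 1, and that $4/3$ is the best constant for densities of bounded variation.

## 5 Discussion

Leave-one-out cross-validation chooses among equivalent aggregations by their size, because the variance of a kernel smoother is multiplicative in the directions that it resolves. An $L_1$ penalty can work against this mechanism, and a boundary can weaken it.

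The results have several limits. They are for fixed $p$, and the constants may be large. Error is measured by the leave-one-out predictions at the design points. Coordinates outside the selected span are shown to be bounded, but not to vanish, so Step 2 uses a threshold. We also do not determine which parsimonious set is selected when there are several. Finally, Theorem 2 suggests that local optimization should be supplemented by moves that exchange one representation for another.

## References

Bastide, P., Mariadassou, M. and Robin, S. (2017). Detection of adaptive shifts on phylogenies by using shifted stochastic processes on a tree. *J. R. Stat. Soc. B* 79. arXiv:1508.00225.

Conn, D. and Li, G. (2019). An oracle property of the Nadaraya–Watson kernel estimator for high-dimensional nonparametric regression. *Scand. J. Statist.* 46. arXiv:1711.09200.

Fitch, W. M. (1971). Toward defining the course of evolution: minimum change for a specific tree topology. *Syst. Zool.* 20.

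Hall, P., Li, Q. and Racine, J. S. (2007). Nonparametric estimation of regression functions in the presence of irrelevant regressors. *Rev. Econ. Stat.* 89.

Härdle, W. and Marron, J. S. (1985). Optimal bandwidth selection in nonparametric regression function estimation. *Ann. Statist.* 13.

Hartigan, J. A. (1973). Minimum mutation fits to a given tree. *Biometrics* 29.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.* 15.

Li, Y. and Ruan, F. (2025). A variational analysis of kernel learning with learnable linear transformations. arXiv:2502.11665.

Manage, S., Wang, Y. S. and Wells, M. T. (2026). Nonparametric regression via tree-guided feature aggregation. arXiv:2605.26653.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

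Ruan, F., Liu, K. and Jordan, M. I. (2025). A compositional kernel model for feature learning. arXiv:2509.14158.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

Spiegelman, C. and Sacks, J. (1980). Consistent window estimation in nonparametric regression. *Ann. Statist.* 8.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5.

White, K. R., Stefanski, L. A. and Wu, Y. (2017). Variable selection in kernel regression using measurement error selection likelihoods. *J. Amer. Statist. Assoc.* 112.

Yan, X. and Bien, J. (2021). Rare feature selection in high dimensions. *J. Amer. Statist. Assoc.* 116. arXiv:1803.06675.

# Appendix

## A Bounds on the Leave-One-Out Error

Assumptions 1 and 2 are in force throughout. In this section the $a_v$ are arbitrary nonzero vectors for which $V$ is sufficient. We often omit the argument $\gamma$.

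Write $K_{ij}=K_\gamma(X_i,X_j)$ and $D_i=\sum_{j\ne i}K_{ij}$. Let $W_{ij}=K_{ij}/D_i$ for $j\ne i$, and $W_{ii}=0$. With $\|u\|_n^2=n^{-1}\sum_iu_i^2$, put
$$b_i=\sum_jW_{ij}m(X_j)-m(X_i),\qquad M_n=E(R_n\mid X_1,\dots,X_n)=\|b\|_n^2+\frac{\sigma^2}n\|W\|_F^2 .$$
Let $X,X'$ be independent with density $f$, and let $K=K_\gamma(X,X')$. For a function $\varphi$, put $\|\varphi\|^2=E\varphi(X)^2$ and define the Dirichlet form
$$\mathcal E_\gamma(\varphi)=E\big[K\{\varphi(X)-\varphi(X')\}\{m(X)-m(X')\}\big].$$

We use two standard inequalities, each valid with probability at least $1-2e^{-x}$.

- **Bernstein.** A sample mean, or a U-statistic of order two, with bounded kernel $\psi$ is within $C(\sqrt{xE\psi^2/n}+x\|\psi\|_\infty/n)$ of its expectation. The U-statistic case follows from Hoeffding (1963, Section 5).
- **Hanson–Wright.** For a fixed matrix $B$, $|\varepsilon^\top B\varepsilon-\sigma^2\operatorname{tr}B|\le C(\|B\|_F\sqrt x+\|B\|_{\rm op}x)$ (Rudelson and Vershynin, 2013).

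### A.1 The lower bound

**Lemma 3.** *For all $\gamma$,*
$$\sup_{x\in\mathcal X}EK_\gamma(x,X')\le\frac C\Delta,\qquad EK\ge EK^2\ge\frac c\Delta,\qquad \mathcal E_\gamma(m)\ge\frac c{\Delta(1+\tau)} .$$
*The constants in the first two bounds depend only on $f$.*

*Proof.* For $x,x'\in\mathcal X$ and $z=x'-x$, we have $K_\gamma(x,x')\le C\exp\{-z^\top(I+G)z\}$. Integrating and using that $f$ is bounded gives the first bound.

Fix a closed ball $B(x_0,3\rho)\subset\mathcal X$, on which $f\ge c$. The ellipsoid $H=\{z:z^\top(I+G)z\le\rho^2\}$ lies in $B(0,\rho)$ and has volume $c/\Delta$. Moreover, $K_\gamma(x,x+z)\ge e^{-4\rho^2}$ for $z\in2H$. Integrating over $x\in B(x_0,\rho)$ and $z\in H$ gives the second bound.

The set $J=\{v:\gamma_v>\tau\}$ is not sufficient. Hence there are a unit vector $u\perp F(J)$ and a ball as above on which $u^\top\nabla m\ge c$. We fix one such choice for each of the finitely many insufficient sets.

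Since $u^\top(I+G)u\le C(1+\tau)$, the ellipsoid $H$ contains a multiple $y$ of $u$ with $|y|^2\ge c/(1+\tau)$. For $x\in B(x_0,\rho)$ and $z\in H$,
$$\{m(x+z)-m(x)\}^2+\{m(x+z+y)-m(x)\}^2\ge\tfrac12\{m(x+z+y)-m(x+z)\}^2\ge\frac c{1+\tau}.$$
Both $z$ and $z+y$ lie in $2H$. Integrating over $x$ and $z$ gives the third bound. ∎

Let $\Gamma_n=\{\gamma:\Delta(\gamma)\le n/\log^2n\}$.

**Lemma 4.** *Let $\Phi_n$ be a nonrandom family of at most $n$ uniformly bounded functions with $\|\varphi\|^2\ge n^{-1}\log^2n$. With high probability, for all $\gamma\in\Gamma_n$ and $\varphi\in\Phi_n$, we have $\|W\|_F^2\ge c\Delta$ and*
$$\|b\|_n\ge c_f\frac{\Delta|\mathcal E_\gamma(\varphi)|}{\|\varphi\|}-C\sqrt{\frac{\Delta\log n}{n(1+\tau)}}-C\frac{\Delta\log n}{n\|\varphi\|},\tag{A.1}$$
*where $c_f>0$ depends only on $f$.*

*Proof.* Let $U_n(\varphi)$ be the U-statistic whose kernel $\psi$ is the integrand of $\mathcal E_\gamma(\varphi)$. For $x,x'\in\mathcal X$, put $\omega=|A_\Lambda(x-x')|^2$. Sufficiency of $\Lambda$ gives $\{m(x)-m(x')\}^2\le C\omega$, while $K_\gamma(x,x')\le e^{-\tau\omega}$. As $\omega$ is bounded, the product of these two quantities is at most $C/(1+\tau)$. By Lemma 3,
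$$E\psi^2\le\frac{C\|\varphi\|^2}{\Delta(1+\tau)}.$$

By (3.1), $\Gamma_n\subset[0,Cn^2]^T$, so $\Gamma_n$ has an $n^{-2}$-net of polynomial size. The functions $K_\gamma$, $\tau$ and $\log\Delta$ are uniformly Lipschitz in $\gamma$. Apply Bernstein's inequality on the net with $x=C\log n$, conditioning on $X_i$ in the case of $D_i$. Using Lemma 3 and $n/\Delta\ge\log^2n$, we obtain, with high probability and uniformly in $\gamma$ and $\varphi$,
$$\max_iD_i\le\frac{C_fn}\Delta,\qquad\sum_{i\ne j}K_{ij}^2\ge\frac{cn^2}\Delta,\qquad\|\varphi\|_n\le2\|\varphi\|,$$
$$|U_n(\varphi)-\mathcal E_\gamma(\varphi)|\le C\|\varphi\|\sqrt{\frac{\log n}{n\Delta(1+\tau)}}+\frac{C\log n}n .$$
Here $C_f$ depends only on $f$. The first two bounds give $\|W\|_F^2\ge c\Delta$.

Symmetry of $K_{ij}$ gives the identity
$$\sum_iD_i\varphi(X_i)b_i=-\tfrac12n(n-1)U_n(\varphi).$$
The left side is at most $n\max_iD_i\,\|\varphi\|_n\|b\|_n$ in absolute value. This proves (A.1). ∎

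### A.2 The effect of the noise

**Lemma 5.** *With high probability, for all $\gamma\in[0,\infty)^T$,*
$$|L_n^0-M_n|+|R_n-M_n|\le C\sqrt{M_n/n}\,\log n+Cn^{-1}\log^2n .$$

*Proof.* Condition on the covariates. We first bound $\|W\|_{\rm op}$ by the cone argument of Stone (1977). Put $z_i=G^{1/2}X_i$ and fix $j$. Cover $\mathbb R^p$ by $C$ cones with apex $z_j$ and angular diameter at most $\pi/3$. Within a cone, order the points $z_i$, $i\ne j$, by their distance from $z_j$.

If $z_i$ is the $u$th point, then $z_j$ and the $u-1$ earlier points are all within distance $|z_i-z_j|$ of $z_i$. Hence $W_{ij}\le1/u$, and the column sums of $W$ are at most $C\log n$. The row sums are one, so $\|W\|_{\rm op}^2\le C\log n$ for every $\gamma$.

Next,
$$n(R_n-M_n)=2b^\top W\varepsilon+\big(|W\varepsilon|^2-\sigma^2\|W\|_F^2\big),\qquad n(L_n^0-R_n)=-2b^\top\varepsilon-2\varepsilon^\top W\varepsilon .$$
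We have $\operatorname{tr}W=0$ and $\|W^\top W\|_F\le\|W\|_{\rm op}\|W\|_F$. The sub-Gaussian tail bound and the Hanson–Wright inequality, with $x=C\log n$, bound each of the four terms by $C(\sqrt{nM_n}\log n+\log^2n)$. This proves the claim simultaneously on any set of polynomially many $\gamma$ determined by the covariates.

Each $\log(W_{ij}/W_{il})$, with $j,l\ne i$, is linear in $\gamma$. Partition the orthant according to the signs of
$$\log(W_{ij}/W_{il})-un^{-5},\qquad u\in\mathbb Z,\ |u|\le n^6 .$$
These are at most $3n^9$ affine functions on $\mathbb R^T$, so there are polynomially many cells.

On a cell, row $i$ has a largest entry at a fixed position $l$. Each ratio $W_{ij}/W_{il}\le1$ either stays below $e^{-n}$ or varies by at most $n^{-5}$. Hence each row of $W$ varies by $O(n^{-4})$ in $\ell_1$. When $\max_i|\varepsilon_i|\le n$, the quantities $L_n^0$, $R_n$ and $M_n$ vary by $O(n^{-2})$ on a cell. It therefore suffices to take one point from each cell. ∎

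**Proof of Lemma 2.** Let $\gamma\in\Gamma_n$. Lemma 4 gives $M_n\ge c\Delta/n$. Take $\varphi=m$ in (A.1), and use Lemma 3 and the arithmetic–geometric mean inequality. This yields
$$\frac1{1+\tau}\le C\|b\|_n+C\frac{\Delta\log n}n\le C\|b\|_n+C\sqrt{\Delta/n}\le C\sqrt{M_n}.$$

Now let $\gamma\notin\Gamma_n$. The function $u\mapsto\log D_i(u\gamma)$ is convex, so
$$\sum_jW_{ij}(u\gamma)^2=\frac{D_i(2u\gamma)}{D_i(u\gamma)^2}$$
is nondecreasing in $u\ge0$. Choose $u<1$ with $\Delta(u\gamma)=n/\log^2n$. Lemma 4 at $u\gamma$ gives $M_n(\gamma)\ge c/\log^2n$.

Thus $M_n$ satisfies the first inequality in (3.2). The second follows from $\Delta\ge c(1+\tau)^{k(\gamma)/2}$, which is (3.1) for a basis of $\Lambda$.

In particular, $n^{-1}\log^2n=o(\inf_\gamma M_n)$ on the event considered. By Lemma 5, $L_n^0/M_n$ and $R_n/M_n$ tend to one in probability, uniformly in $\gamma$. ∎

### A.3 The upper bound

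Let $1_J$ denote the indicator vector of $J$.

**Lemma 6.** *Let $J$ be independent and sufficient with $|J|=k$. Suppose that the density $q$ of $Z=A_JX$ has exponent $\kappa$. For every nonrandom sequence $t\ge1$,*
$$L_n^0(t1_J)\le Ct^{-1-\kappa/2}+O_P(t^{k/2}/n).$$

*Proof.* By the preceding proof, it suffices to bound $M_n(t1_J)$. Put $h=(2t)^{-1/2}$. Let $\phi_h$ be the $N(0,h^2I_k)$ density, and let $q_h=q*\phi_h$.

We use the covering device of Spiegelman and Sacks (1980). On a cube $Q$ of side $h$ we have $q_h\ge ch^{-k}\int_Qq$, so $\int_Qq/q_h\le Ch^k$. Summing over a grid of cubes, and using that $q$ has bounded support, gives
$$\int\frac q{q_h}\le C,\qquad\sup_y\int\frac{q(z)}{q_h(z)}e^{-|y-z|^2/(8h^2)}dz\le Ch^k.\tag{A.2}$$

*Population bias.* Fix $x\in\mathcal X$ and put $z=A_Jx$. Let $E_x$ denote expectation when the law of $X'$ is reweighted in proportion to $K_\gamma(x,X')$. Then $Z'=A_JX'$ has density $\phi_h(y-z)q(y)/q_h(z)$.

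Put $\beta(x)=E_xm(X')-m(x)$. The gradient of $m$ and the range of its Hessian lie in $F(J)$, so Taylor's theorem gives
$$|\beta(x)|\le C|E_x(Z'-z)|+CE_x|Z'-z|^2 .$$
By Jensen's inequality and (A.2), the mean square of the second term is at most
$$C\iint\frac{q(z)}{q_h(z)}|y-z|^4\phi_h(y-z)q(y)\,dz\,dy\le Ch^4 .$$

For the first term, let $U,U'$ be independent standard normal vectors. Since $EU=0$,
$$E_x(Z'-z)=\frac h{q_h(z)}E\big[U\{q(z+hU)-q(z+hU')\}\big].$$
Factor the difference into the difference and the sum of the square roots. The Cauchy–Schwarz inequality gives
$$|E_x(Z'-z)|^2\le\frac{4h^2}{q_h(z)}E\Big[|U|^2\big\{\sqrt{q(z+hU)}-\sqrt{q(z+hU')}\big\}^2\Big].$$
Now $|u|^2e^{-(|u|^2+|u'|^2)/2}\le Ce^{-|u|^2/8}e^{-|u-u'|^2/8}$. Substitute $y=z+hu$ and $y'=z+hu'$, integrate against $q(z)$, and apply (A.2). The result is at most
$$Ch^{2-k}\iint e^{-|y-y'|^2/(8h^2)}\big\{\sqrt{q(y)}-\sqrt{q(y')}\big\}^2dy\,dy'\le Ch^{2+\kappa}.$$
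Thus $\|\beta\|^2\le Ct^{-1-\kappa/2}$. Since $\beta$ is bounded, Chebyshev's inequality gives $\|\beta\|_n^2\le2\|\beta\|^2+O_P(1/n)$.

*Sampling error.* Given $X_i=x$, the sum $D_i$ has mean $\mu=(n-1)(2\pi h^2)^{k/2}q_h(z)$ and variance at most $\mu$. Hence $P(D_i<\mu/2\mid X_i)\le4/\mu$. The sum $D_i\{b_i-\beta(x)\}$ has mean zero and variance at most $C\mu$. Also, $b_i-\beta(x)$ is bounded and $\sum_jW_{ij}^2\le\min(1,1/D_i)$. Splitting according to whether $D_i\ge\mu/2$ gives
$$E\Big[\{b_i-\beta(X_i)\}^2+\sum_jW_{ij}^2\ \Big|\ X_i\Big]\le\frac C\mu .$$
By (A.2), the expectation of the right side is at most $C/(nh^k)$. Markov's inequality completes the proof. ∎

Lemma 6 with $\kappa=0$ and Lemma 2 show that $\{\gamma:L_n^0\le\log^{-3}n\}$ is nonempty and compact with high probability. So the minimizers in Section 2.2 exist with high probability.

## B Proofs of the Selection Results

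**Proof of Lemma 1.** (a) Suppose $\nabla m=\sum_v\theta_va_v$ for functions $\theta_v$. Label each node by the sum of $\theta_u$ over the node and its ancestors. Leaf $j$ receives $\partial_jm$, and the label changes on the edge above $v$ exactly when $\theta_v\not\equiv0$. Conversely, the differences of a labeling along the edges give such a representation.

(b) Take a labeling that corresponds to $J$. By minimality, it changes above every node of $J$. If $v$ has no strict descendant in $J$, all of its leaves have its label, so $v$ is homogeneous.

Now suppose that $v$ is homogeneous and has a strict descendant in $J$. Relabel $v$ and all its descendants with the common leaf label. If $v$ already had that label, this removes at least one change and adds none. Otherwise there was a change in the branch of each child of $v$, so it removes at least two and adds at most one. Both cases contradict minimality. ∎

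**Lemma 7.** *Let $k\ge1$ be an integer and $t=n^{2/(4+k)}$. Let $\tilde\gamma$ be random with $L_n^0(\tilde\gamma)=O_P(t^{-2})$. Then*
$$t/\tau(\tilde\gamma)=O_P(1),\qquad\Delta(\tilde\gamma)^2=O_P(t^k),\qquad P\{k(\tilde\gamma)\le k\}\to1 .$$
*If also $P\{k(\tilde\gamma)\ge k\}\to1$, then $\tilde\gamma_v\asymp_Pt$ for $v\in\Lambda(\tilde\gamma)$, and $\tilde\gamma_v=O_P(1)$ for $a_v\notin F(\Lambda(\tilde\gamma))$.*

*Proof.* The first three claims follow from Lemma 2, because $nt^{-2}=t^{k/2}$.

Suppose that $\Lambda$ has rank $k$. Each $v\in\Lambda$ belongs to a basis of $\Lambda$, so (3.1) gives $\tilde\gamma_v\tau^{k-1}=O_P(t^k)$. Together with $\tilde\gamma_v\ge\tau$, this gives $\tilde\gamma_v\asymp_Pt$. If $a_v\notin F(\Lambda)$, adding $v$ to a basis of $\Lambda$ preserves independence. Then $(1+\tilde\gamma_v)\tau^k=O_P(t^k)$, so $\tilde\gamma_v=O_P(1)$. ∎

**Proof of Theorems 1 and 4.** Let $J$ be as in Theorem 4, and put $t=n^{2/(2+\kappa+s)}$. By Lemmas 2 and 6, with high probability,
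$$cn^{-4/(4+k(\hat\gamma))}\le L_n^0(\hat\gamma)\le L_n^0(t1_J)=O_P\big(n^{-(2+\kappa)/(2+\kappa+s)}\big).$$
Since $k(\hat\gamma)$ takes finitely many values, comparing exponents gives $k(\hat\gamma)\le4s/(2+\kappa)$ with high probability.

Now let $\kappa=2$, as under Assumption 3. Lemma 7 applies with $k=s$. With high probability, $\{v:\hat\gamma_v\ge\log n\}$ contains $\Lambda(\hat\gamma)$ and has the same span. The nodes of $\Lambda(\hat\gamma)$ come first in Step 2, so $\hat{\mathcal I}$ is a basis of $\Lambda(\hat\gamma)$. It is sufficient and has $s$ elements. This proves (a), and Lemma 7 gives (b). Part (c) follows from the display, Lemma 2 and $k(\gamma)\ge s$. ∎

**Proof of Corollary 1.** By Theorem 1 and Lemma 1(b), $\hat{\mathcal C}$ equals the nonrandom set $\mathcal C$ with high probability. The vectors indexed by $\mathcal C$ are independent, and a subset of $\mathcal C$ is sufficient exactly when it contains $\mathcal I^\star$. Theorem 1, applied to this family, gives the first claim. For the second, apply Lemma 2 to the family indexed by $\mathcal I^\star$, in which $k(\gamma)=|\mathcal I^\star|$ for all $\gamma$. ∎

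**Proof of Theorem 2.** Put
$$S=\{\gamma:L_n^0(\gamma)\le n^{-8/(9+2k)}\},\qquad S_F=\{\gamma\in S:F(\Lambda(\gamma))=F\}.$$
The exponent $8/(9+2k)$ lies strictly between $4/(5+k)$ and $4/(4+k)$. By Lemma 2, with high probability $S$ is compact and $k(\gamma)\le k$ on $S$. Let $J\subseteq V$ be a basis of $F$, and put $t=n^{2/(4+k)}$. By Lemma 6, $t1_J\in S_F$ with high probability.

Since $\tau$ is continuous, $\Lambda(\gamma')\subseteq\Lambda(\gamma)$ for all $\gamma'$ near $\gamma$. Minimality of $F$ therefore makes $S_F$ open in $S$. It is also closed: at a limit point, the leading set spans a space that contains $F$ and has dimension at most $k$.

Let $\hat\gamma^F$ minimize $L_n$ on $S_F$. Every nearby point lies either in $S_F$ or outside $S$, so $\hat\gamma^F$ is a local minimizer on the orthant. Finally, $L_n^0(\hat\gamma^F)\le L_n^0(t1_J)=O_P(t^{-2})$. Lemmas 2 and 7 give the remaining claims. ∎

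**Proof of Theorem 3.** For any $J$ and $t$,
$$L_n^0(\hat\gamma^{(d)})+n^{-d}\sum_vw_v\hat\gamma_v^{(d)}\le L_n^0(t1_J)+n^{-d}t\sum_{v\in J}w_v.\tag{B.1}$$
Both terms on the left are nonnegative with high probability.

(a) Take $J$ parsimonious and $t=\min\{n^{d/3},n^{2/(4+s)}\}$. By Lemma 6, the right side is $O_P(t^{-2})$. Lemma 2 then gives, with high probability,
$$\frac4{4+k(\hat\gamma^{(d)})}\ge\min\Big\{\frac{2d}3,\frac4{4+s}\Big\},$$
which is the claim.

(b) The set $J$ is independent. Take $t=n^{d/3}$, $w_v=1$ on $J$, and $w_v=\bar w$ elsewhere. The condition on $|J|$ gives $t^{|J|/2}/n=o(t^{-2})$. So with high probability the right side of (B.1) is at most $C_1t^{-2}$, where $C_1$ does not depend on $\bar w$ or $d$.

Lemma 2 gives $\tau(\hat\gamma^{(d)})\ge ct$, with $c$ independent of $\bar w$. Also, (B.1) gives $\hat\gamma^{(d)}_v\le C_1t/\bar w$ for $v\notin J$. For large $\bar w$, the leading set is therefore a sufficient subset of $J$, and so equals $J$. ∎

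## C Proof of Theorem 5

Number the root $0$ and the null leaves $1,\dots,r$. A representation of $\nabla m$ that uses the root must use every null leaf. Hence a set is sufficient exactly when it contains $\{0,1,\dots,r\}$ or its part within the signal subtrees is sufficient. It follows that
$$\tau=\max(\tau_1,\tau_2),\qquad\tau_1=\min(\gamma_0,\dots,\gamma_r),$$
where $\tau_2$ is the bottleneck computed within the signal subtrees.

The next lemma shows that using the root creates a bias that varies with each null covariate. Write $\zeta_j=N_j-N_j'$.

**Lemma 8.** *Suppose the covariates are independent with log-concave densities. There are constants $c_0,C_0>0$, not depending on the laws of the $N_j$, with the following property. Suppose that $\tau_1\ge C_0(1+\tau_2)$, or that $r=1$ and $2\tau_1\ge1+\tau_2$. Then every bounded nondecreasing function $\varphi$ of $N_1$ satisfies*
$$\frac{|\mathcal E_\gamma(\varphi)|}{EK}\ge c_0\,\frac{E\big[\{\varphi(N_1)-\varphi(N_1')\}\zeta_1\,1\{|\zeta_1|\le c_0\gamma_1^{-1/2}\}\big]}{Ee^{-\gamma_1\zeta_1^2}} .$$

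*Proof.* Put $\xi=m(X)-m(X')$. Then
$$K=K^\circ\,e^{-\gamma_0(\xi+\zeta_1+\dots+\zeta_r)^2}\prod_{j=1}^re^{-\gamma_j\zeta_j^2},$$
where $K^\circ$ involves only the signal subtrees.

Let $g_0$ be the density of $\xi$ after reweighting by $K^\circ$. It is even. It is log-concave, because products and marginals preserve log-concavity (Prékopa, 1973). By Lemma 3 for the signal covariates, its variance is at least $c/(1+\tau_2)$.

Let $y_*=\sup\{y:g_0(y)\ge g_0(0)/2\}$. Then $g_0(0)y_*\le1$, and $g_0(y)\le g_0(0)2^{-y/y_*}$ for $y>y_*$. So the variance is at most $Cy_*^2$. Consequently,
$$g_0(y)\ge g_0(0)/2\qquad\text{for }|y|\le y_0:=c(1+\tau_2)^{-1/2}.\tag{C.1}$$

Let $g_1$ be the density of the sum of independent variables: one $N(0,1/(2\gamma_0))$ variable, and $\zeta_2,\dots,\zeta_r$ with each $\zeta_j$ reweighted by $e^{-\gamma_j\zeta_j^2}$. Each reweighted $\zeta_j$ has variance at most $1/(2\gamma_j)$, since its density is a Gaussian density times a nonincreasing function of $|\zeta_j|$.

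The density $g_1$ is even and log-concave. It is therefore a mixture of uniform densities on intervals $[-\alpha,\alpha]$, with $E\alpha^2\le3r/(2\tau_1)$. In both cases of the lemma,
$$P(\alpha\le y_0/2)\ge c.\tag{C.2}$$
In the first case this follows from Markov's inequality, for a large $C_0\ge1$. In the second case $g_1$ is Gaussian, $\sqrt{2\gamma_0}\,\alpha$ has the $\chi_3$ distribution, and $2\gamma_0\ge1+\tau_2$.

There is a constant $\nu=\nu(\gamma)>0$ such that, for every locally bounded function $\Psi$,
$$E[K\Psi(\xi)\mid N_1,N_1']=\nu e^{-\gamma_1\zeta_1^2}\int\Psi(y)g_0(y)g_1(y+\zeta_1)\,dy .$$
Taking $\Psi=1$ gives $EK\le\nu g_0(0)Ee^{-\gamma_1\zeta_1^2}$. For $\zeta>0$, the evenness and monotonicity of $g_0$ give
$$-\frac1{2\alpha}\int_{|y+\zeta|\le\alpha}yg_0(y)\,dy=\frac1{2\alpha}\int_{|\alpha-\zeta|}^{\alpha+\zeta}yg_0(y)\,dy\ge\zeta g_0(\alpha+\zeta).$$
The left side is odd in $\zeta$, and $\{\varphi(N_1)-\varphi(N_1')\}\zeta_1\ge0$. Taking $\Psi(y)=y$ therefore gives
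$$-\mathcal E_\gamma(\varphi)\ge\nu E\big[e^{-\gamma_1\zeta_1^2}\{\varphi(N_1)-\varphi(N_1')\}\zeta_1\,g_0(\alpha+|\zeta_1|)\big],$$
with $\alpha$ independent of $(N_1,N_1')$.

Restrict this expectation to $\alpha\le y_0/2$ and $|\zeta_1|\le c_0\gamma_1^{-1/2}$. For small $c_0$, the latter bound is at most $y_0/2$, since $2\gamma_1\ge1+\tau_2$. Now apply (C.1) and (C.2), and divide by the bound on $EK$. ∎

**Proof of Theorem 5(a).** Assumptions 1–3 hold, so the case $d>6/7$ follows from Theorem 3(a).

Let $d<6/7$ and $t=n^{d/3}$. Use $N_1/\delta$ as the coordinate in place of $N_1$, and absorb $\delta$ into the vectors $a_v$. The kernel and $\tau$ are unchanged, and we compute $\Delta$ in the new coordinates. The density $f$ no longer depends on $\delta$. Hence neither $c_f$ in (A.1) nor the constant in $EK\ge c/\Delta$ depends on $\delta$.

Apply (B.1) with $J$ equal to the three signal leaves. This competitor does not involve $\delta$, and $t^{3/2}/n=o(t^{-2})$. So with high probability, at $\gamma=\hat\gamma^{(d)}$,
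$$\|b\|_n\le C_2/t,\qquad\gamma_1\le C_2t,$$
where $C_2$ is independent of $\delta$ and $d$. Lemma 2 also gives $t/\tau=O_P(1)$ and $\Delta/n=O_P(t^{-2})$.

Suppose $k(\gamma)=2$. Then $\tau_1>\tau_2$, since otherwise the three signal leaves would belong to the leading set. Thus $\tau_1=\tau\to\infty$ in probability, and Lemma 8 applies with $\varphi=N_1/\delta\in[0,1]$.

The density of $\zeta_1$ is continuous and positive at zero. For fixed $\delta$ and $\gamma_1\to\infty$, the right side in Lemma 8 is therefore asymptotic to $c/(\delta\gamma_1)$, with $c$ independent of $\delta$. By (A.1),
$$\|b\|_n\ge\frac{c'}{\delta C_2t}-o_P(1/t),$$
with $c'$ independent of $\delta$ and $d$. If $\delta<c'/(2C_2^2)$, this contradicts $\|b\|_n\le C_2/t$. Hence $P\{k(\hat\gamma^{(d)})=2\}\to0$. ∎

**Proof of Theorem 5(b).** Put $k=4l+2$ and $t=n^{2/(4+k)}$. Theorem 4 with $\kappa=1$ gives $k(\hat\gamma)\le k$ with high probability. A sufficient set within the signal subtrees has rank at least $k$. It therefore suffices to show that $P(\tau_1>\tau_2)\to0$ at $\gamma=\hat\gamma$.

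The density of a sum of three independent uniform variables has a Lipschitz square root. So Lemma 6 applies, with $\kappa=2$, to the set of roots of the signal subtrees. Together with Lemma 7, this gives
$$\|b\|_n=O_P(1/t),\qquad t/\tau=O_P(1),\qquad\Delta^2=O_P(t^k).\tag{C.3}$$

Work on the event $\tau_1>\tau_2$, where $\tau=\tau_1$. Apply (3.1) to the null leaves together with a basis of a set attaining $\tau_2$. This gives $\Delta^2\ge c\tau_1^r(1+\tau_2)^k$. Hence
$$1+\tau_2=O_P(t^{1-r/k})=o_P(\tau_1),$$
and Lemma 8 applies to each null leaf.

Inequality (3.1) also gives $\Delta^2\ge c\gamma_0\gamma_1\cdots\gamma_r$. So the smallest of $\gamma_1,\dots,\gamma_r$, say $\gamma_1$, satisfies
$$\gamma_1=O_P\big(t^{(4l+1)/(3l+1)}\big)=o_P(t^{4/3}).$$

Let $\eta$ be the largest power of two with $2\eta\le c_0\gamma_1^{-1/2}$. Then $\eta\to0$ and $\eta t^{2/3}\to\infty$ in probability. Take $\varphi=1\{N_1>1-\eta\}$, so that $\|\varphi\|=\eta^{1/2}$. With high probability, $\varphi$ belongs to the nonrandom family of such indicators, taken over all null leaves and all powers of two in $[t^{-2/3},1/2]$. Lemma 4 applies to that family.

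In Lemma 8, the expectation in the numerator is at least
$$\int_{1-\eta}^1\int_{1-2\eta}^{1-\eta}(u-u')\,du'\,du=\eta^3 .$$
The denominator is at most $\sqrt{\pi/\gamma_1}\le C\eta$. Thus $\Delta|\mathcal E_\gamma(\varphi)|\ge c\eta^2$.

By (C.3), $\Delta/n=O_P(t^{-2})$. Since also $\eta^{-1/2}\le t^{1/3}$, both remainder terms in (A.1) are $o_P(1/t)$. Therefore
$$t\|b\|_n\ge c\,t\eta^{3/2}-o_P(1)$$
on the event $\tau_1>\tau_2$, and the right side diverges in probability. This is compatible with (C.3) only if $P(\tau_1>\tau_2)\to0$. ∎
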